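\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\B}{{\bf B}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Cover and Pombra Gaussian Feedback Capacity with Decoder-Only Side Information: An Exact Formula for Time-Invariant State Space Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known formulas for the feedback capacity of Gaussian channels with state space noise assume that the encoder and the decoder have the same side information. This paper treats scalar channels where they do not. First, the decoder alone observes a Gaussian process, such as a noisy measurement of the hidden state, that is jointly stationary with the noise innovations and shares a positive, finite information rate with them. The noise is time-invariant of order $n_s$, stable or unstable, with a stable inverse and no poles on the unit circle. At every power, the capacity is a water-filling integral determined by the unique solution of $n_s+2$ scalar equations. The formula shows that side information can be exactly useless at intermediate powers while it helps at low and high powers. For rational positive coherence, we determine when a linear sufficient statistic of finite dimension exists. If the residual noise is colored, none exists at low power. Second, for time-varying state space noise, we compute the value of the initial state to the decoder alone within $O(n_s\log n)$ nats over $n$ channel uses. To the same accuracy, an initial state known to the encoder alone is worth as much as one known to both ends.
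\end{abstract}

\section{Introduction, Main Results, and Comparison with Known Results}

\subsection{The Cover and Pombra Channel with State Information at One End}
Consider the additive Gaussian noise (AGN) channel
\begin{equation}
Y_t=X_t+V_t,\qquad \frac1n\E\Big\{\sum_{t=1}^nX_t^2\Big\}\le\kappa,\quad\kappa>0 .
\end{equation}
The message $m$ is uniform on $\{1,\dots,\mathsf M\}$ and independent of the noise and of all side information. The input $X_t$ is a function of $(m,Y^{t-1})$. The noise $V^n$ is Gaussian with covariance $K_V\succ0$.

We call an input \emph{linear} if $X^n=\B V^n+Z^n$, where $\B$ is strictly lower triangular and $Z^n\sim N(0,K_Z)$ is independent of the noise and the side information. It is \emph{feasible} if $\tr(\B K_V\B^T+K_Z)\le n\kappa$. Cover and Pombra \cite{CP} proved direct and converse coding theorems for the $n$-finite transmission feedback information ($n$-FTFI) capacity
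\[
C_n^{fb}(\kappa)=\max I(Z^n;Y^n),
\]
where the maximum is over feasible linear inputs.

\begin{definition}\label{def:poss}
A partially observable state space (PO-SS) realization of the noise is
\[
S_{t+1}=A_tS_t+B_tW_t,\qquad V_t=C_tS_t+N_tW_t,
\]
where $S_t\in\mathbb R^{n_s}$, the vectors $S_1,W_1,W_2,\dots$ are independent zero mean Gaussian, and $N_tK_{W_t}N_t^T>0$.
\end{definition}

For such noise, Charalambous, Kourtellaris and Louka \cite{CKL} expressed $C_n^{fb}(\kappa)$ through two difference Riccati equations (DREs). Their input is
\begin{equation}\label{eq:ckl}
X_t=\Lambda_t\big(\hat S_t-\E\{\hat S_t|Y^{t-1}\}\big)+Z_t,
\end{equation}
with $\hat S_t=\E\{S_t|V^{t-1}\}$. They stressed that this problem differs from the one in \cite{YKT}, where both ends know $S_1$.

In both problems the encoder can reproduce the decoder's estimate of the state, and \eqref{eq:ckl} depends on this. It cannot do so when the receiver has a noise sensor, or a second antenna, whose output is not fed back. We ask what the capacity is in that case, and whether a sufficient statistic survives. We also ask which end needs to know $S_1$.

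\subsection{Main Results of the Paper}
Throughout, $z=e^{i\theta}$ is the unit delay and $\int f$ means $\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})\,d\theta$.

\begin{definition}\label{def:ti}
A time-invariant channel with decoder side information satisfies the following.

A.1) The noise has the innovations realization
\[
\hat S_{t+1}=A\hat S_t+b\,\xi_t,\qquad V_t=C\hat S_t+\sigma\xi_t,
\]
where $\hat S_t\in\mathbb R^{n_s}$, $\sigma>0$, the $\xi_t$, $t\in\mathbb Z$, are independent $N(0,1)$, and $\hat S_1$ lies in the closed linear span of $\{\xi_t\}_{t\le0}$. The pair $(A,C)$ is observable, $A$ has no eigenvalue of modulus one, and $A-bC/\sigma$ is stable. We write
\[
L(z)=\sigma+zC(I-zA)^{-1}b .
\]

A.2) The decoder, but not the encoder, observes $U^n$, where $U_t$ is a vector and $(\xi_t,U_t)_{t\in\mathbb Z}$ is zero mean stationary Gaussian with bounded spectral density. Let $\rho^2\in[0,1]$ be the spectral density of $\E\{\xi_t|U_s,s\in\mathbb Z\}$, and let $\gamma=1-\rho^2$. The coherence $\rho\ge0$ is not almost everywhere (a.e.) zero, and $\log\gamma$ is integrable.
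\end{definition}

Every stationary PO-SS noise with a strictly positive spectral density has a realization as in A.1), and $U_t$ may then be any linear function of $S_t$ observed in independent white noise. The matrix $A$ may also be unstable. Let $C^d(\kappa)$ be the capacity of this channel, and $C^{fb}(\kappa)$ its capacity without $U^n$.

The first main result is
\begin{itemize}
\item[R1)] a formula for $C^d(\kappa)$ at every power, under Definition~\ref{def:ti} (Theorem~\ref{thm:main}).
\end{itemize}
For $\nu>0$, $\beta_0>0$ and $\beta\in\mathbb R^{n_s}$, define
\begin{align}
G(z)&=\beta_0+zC(I-zA)^{-1}\beta,\label{eq:G}\\
w&=\max\Big\{\rho^2,\ \frac{|G|^2}{\nu+|G|^2}\Big\},\label{eq:w}\\
O(\zeta)&=\exp\Big(\frac12\int\frac{z+\zeta}{z-\zeta}\log w\Big),\quad|\zeta|\ne1.\label{eq:O}
\end{align}
The matrix $O(A)$ is obtained by substituting $A$ for $\zeta$. On the unit circle, $O$ denotes the boundary value from inside. We show that the equations
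\begin{gather}
\beta_0=\sigma O(0),\qquad O(A)\beta=b,\label{eq:fix}\\
\kappa=\nu+\int\Big(|G|^2+|L|^2-2\operatorname{Re}\frac{\bar LG}{O}\Big)\label{eq:pow}
\end{gather}
have exactly one solution $(\nu,\beta_0,\beta)$, and that
\begin{equation}\label{eq:cap}
C^d(\kappa)=\frac12\int\log\frac{\max\{\nu,\ \gamma(\nu+|G|^2)\}}{\gamma|L|^2}.
\end{equation}
The first Riccati equation of \cite{CKL} still supplies $(b,\sigma)$. The second is replaced by \eqref{eq:fix}.

The second and third main results (Theorem~\ref{thm:reg}) are
\begin{itemize}
\item[R2)] a necessary and sufficient condition for $C^d(\kappa)=C^{fb}(\kappa)$ and, when $\rho$ is bounded away from zero, a closed form above an explicit power;
\item[R3)] for rational and strictly positive $\rho^2$, a necessary and sufficient condition for capacity to be attained by linear inputs with a state of fixed dimension, time-varying or not. The condition fails at all small powers unless $\gamma|L|^2$ is constant.
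\end{itemize}

The fourth main result (Theorem~\ref{thm:init}) holds for every noise of Definition~\ref{def:poss}, with no stationarity, stability or detectability assumption:
\begin{itemize}
\item[R4)] within $O(n_s\log n)$ nats, giving $S_1$ to the decoder alone adds an explicit difference of two mutual informations to $C_n^{fb}(\kappa)$, and giving it to the encoder alone is as good as giving it to both ends.
\end{itemize}

\subsection{Relation to Past Literature}
Without side information, Kim \cite{Kim06,Kim10} characterized the stationary problem and solved the first order case. Sabag, Kostina and Hassibi \cite{SKH} gave a finite-dimensional convex program for time-invariant noise, stable or not. Optimal inputs and their attainment are studied in \cite{FS,SXH}. In these works the encoder sees all past observations of the decoder.

The closest earlier work is that of Li and Elia \cite{LE}. They bounded the capacity under noisy feedback by revealing the feedback noise to the decoder. Their $n$-block program is that of Lemma~\ref{lem:n} below, and for stationary noise their limit is the infinite-dimensional problem of Lemma~\ref{lem:spec}. We include proofs because we need unstable noise and the refinement \eqref{eq:waste}. The solution of that problem and its consequences are, to our knowledge, new.

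The rationality of $G$ parallels the classical duality theory of extremal problems with rational kernels \cite[Ch.~8]{Duren}, and the rational output spectrum in \cite{Kim10}. The encoder-only code in R4) combines known ideas. These are messages of low dimension \cite{Ord,Kim10}, modulo precoding \cite{Tom}, and dirty paper coding \cite{Costa}, which was joined with linear feedback coding in \cite{LiuElia}.

\section{Characterizations of Feedback Capacity with State Information at One End}

\subsection{Notation}
Logarithms are natural, $h$ is differential entropy, $|K|$ is the determinant of a matrix $K$, and $x_+=\max\{x,0\}$. Functions on the circle have real Fourier coefficients. The Hardy space is $H^2$, so $zH^2$ consists of the strictly causal filters. The $n\times n$ Toeplitz matrix with symbol $g$ is $[g]_n$. We write $K_n\approx K_n'$ if the squared Frobenius norm of the difference is $o(n)$. The following classical facts are used \cite{Duren,GS,BS}.

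F1) A nonzero $f\in H^2$ has integrable $\log|f|$. If $0<w\le1$ a.e. and $\log w$ is integrable, then \eqref{eq:O} defines in the disc a bounded outer function with $|O|^2=w$ on the circle. The space $OH^2$ is dense in $H^2$ (Beurling). If $f\in H^2$ and $f/O$ is square integrable, then $f/O\in H^2$ (Smirnov).

F2) If a finite measure $\mu$ has absolutely continuous part with density $g$, then $\inf\int|\phi|^2d\mu=\exp\int\log g$, over polynomials with $\phi(0)=1$ (Szeg\H{o}, Kolmogorov).

F3) If $f$ is continuous and $g$ is bounded, then $[f]_n[g]_n\approx[fg]_n\approx[g]_n[f]_n$. If $K_n\approx[g]_n$ is symmetric, and the eigenvalues of $K_n$ and the values of $g$ lie in a fixed compact subset of $(0,\infty)$, then $\frac1n\log|K_n|\to\int\log g$.

F4) If the matrices $(d_{i+j})_{0\le i<J,\,1\le j\le J}$ have rank bounded in $J$, then $\sum_{j\ge1}d_jz^j$ is rational (Kronecker).

\subsection{General Characterization of the $n$-FTFI Capacity with Decoder Side Information}
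Let the decoder know a vector $U$, jointly Gaussian with $V^n$, such that $K_{V|U}=\cov(V^n|U)\succ0$. For a linear input,
\[
I(Z^n;Y^n|U)=\frac12\log\frac{|(I+\B)K_{V|U}(I+\B)^T+K_Z|}{|K_{V|U}|}.
\]
Let $C_n^d(\kappa)$ be its maximum over feasible linear inputs.

We often reduce the power by the substitution
\begin{equation}\label{eq:mix}
\begin{split}
\B&\to(1-\delta)\B,\\
K_Z&\to(1-\delta)K_Z+\delta(1-\delta)\B K_V\B^T .
\end{split}
\end{equation}
It multiplies the power by $1-\delta$. Since $K_V\succeq K_{V|U}$, the new matrix in the numerator dominates $1-\delta$ times the old one. The information lost is therefore at most $-\frac n2\log(1-\delta)$.

\begin{lemma}\label{lem:n}
Every code with error probability $\epsilon$ satisfies $(1-\epsilon)\log\mathsf M\le C_n^d(\kappa)+\log2$. There are codes with $\log\mathsf M\ge C_n^d(\kappa)-o(n)$ and $\epsilon\to0$.
\end{lemma}

\begin{proof}
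Given $m$, the map $V^n\mapsto Y^n$ is triangular and preserves volume. Hence $I(m;Y^n|U)=h(Y^n|U)-h(V^n|U)$. Project $X^n$ linearly on $V^n$ to get $X^n=\B V^n+Z^n$. The matrix $\B$ is strictly lower triangular, because $X_t$ is independent of the noise innovations from time $t$ on. The residual $Z^n$ is also uncorrelated with $U$, because $U-\E\{U|V^n\}$ is independent of $(m,V^n)$. The Gaussian entropy bound for $Y^n-(I+\B)\E\{V^n|U\}$ and Fano's inequality give the converse.

For the direct part, apply \eqref{eq:mix} with $\delta=n^{-1/4}$ to an optimal input, and draw the codewords $Z^n(m)$ independently. The channel from $Z^n$ to $(Y^n,U)$ has no feedback. The variance of its information density is the sum of the squared canonical correlations, so it is at most $n$. By threshold decoding and Chebyshev's inequality, a backoff of $2n^{2/3}$ nats gives mean error probability $O(n^{-1/3})$. By Markov's inequality, the codebook meets the power constraint with probability at least $\delta$. Some such codebook has error probability $O(n^{-1/3}/\delta)$.
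\end{proof}

\subsection{A Water-Filling Approach to the Capacity of Time-Invariant Channels}
In this subsection and the next, Definition~\ref{def:ti} is in force. The filter $H=1/L$ is stable, and $|L|$ is bounded above and away from zero on the circle.

A pair $(F,s)$ is \emph{admissible} if $D=F-L\in zH^2$ and $s\ge0$ is integrable. It describes the input $X=D\xi+Z$, where $Z$ has spectral density $s$. Put
\begin{gather*}
T=\gamma|F|^2+s,\qquad R(F,s)=\frac12\int\log\frac{T}{\gamma|L|^2},\\
P(F,s)=\int\big(|F-L|^2+s\big),\qquad\mathcal C(\kappa)=\sup_{P\le\kappa}R .
\end{gather*}
The function $HF=1+HD$ is a nonzero element of $H^2$. So $\log|F|$ is integrable, and $R$ is finite.

In the variables $(F,T)$, the constraint $T\ge\gamma|F|^2$ is convex, $R$ is concave, and
\[
P=\int\big(\rho^2|F|^2+T-2\operatorname{Re}F\bar L+|L|^2\big)
\]
is convex. Thus $\mathcal C$ is concave. It is finite by Jensen's inequality, and it is nondecreasing and unbounded, so it is strictly increasing.

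\begin{lemma}\label{lem:spec}
(i) Write a feasible linear input as $X_t=\sum_{j\ge1}d_{t,j}\xi_{t-j}+Z_t$. Let $D_t=\sum_jd_{t,j}z^j$ and $D_{av}=\frac1n\sum_{t=1}^nD_t$. There is an $s$ such that $\frac1nI(Z^n;Y^n|U^n)\le R(L+D_{av},s)$ and
\begin{equation}\label{eq:waste}
P(L+D_{av},s)+\frac1n\sum_{t=1}^n\int\rho^2|D_t-D_{av}|^2\le\kappa .
\end{equation}
(ii) $C^d(\kappa)=\lim_n\frac1nC_n^d(\kappa)=\mathcal C(\kappa)$.

Both statements also hold if $\rho=0$.
\end{lemma}

\begin{proof}
(i) Let $U$ denote the whole side information process. The process $\xi'=\xi-\E\{\xi|U\}$ is independent of $U$ and has spectral density $\gamma$. Extend $D_t$ to $t\in\mathbb Z$ with period $n$, and extend $Z^n$ by independent copies. Define
\[
X'_t=\sum_{j\ge1}d_{t,j}\xi'_{t-j}+Z_t,\qquad\eta=HX'+\xi' .
\]
Let $\mathcal G$ be generated by $U$ and $(\xi_t,Z_t)_{t\le0}$. Then $Z^n$ is independent of $\mathcal G$. The vector $[H]_nY^n-\eta^n$ and the $\eta_t$, $t\le0$, are $\mathcal G$-measurable. Therefore
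\begin{align*}
I(Z^n;Y^n|U^n)&\le I(Z^n;\eta^n|\mathcal G)\\
&=h(\eta^n|\mathcal G)-h(\xi'_1,\dots,\xi'_n|\mathcal G).
\end{align*}
By F2), the last entropy equals $\frac n2\int\log(2\pi e\gamma)$. For each polynomial with $\phi(0)=1$, the chain rule and Jensen's inequality give
\[
h(\eta^n|\mathcal G)\le\frac n2\log\Big(\frac{2\pi e}{n}\sum_{t=1}^n\E(\phi\eta)_t^2\Big).
\]

Write $X'=D_{av}\xi'+Z'$. Averaged over a period, the cross-covariances of $Z'$ and $\xi'$ vanish at every lag. Let $\mu$ be the spectral measure of the period-averaged covariance of $Z'$, and let $s$ be the density of its absolutely continuous part. The corresponding density for $\eta$ is $|H|^2(\gamma|L+D_{av}|^2+s)$. Minimizing over $\phi$ by F2) gives the bound on the information.

The total mass of $\mu$ is
\[
\frac1n\sum_t\Big(\int\gamma|D_t-D_{av}|^2+\E Z_t^2\Big)\ \ge\ \int s,
\]
whereas the input power is
\[
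\int|D_{av}|^2+\frac1n\sum_t\Big(\int|D_t-D_{av}|^2+\E Z_t^2\Big).
\]
This proves \eqref{eq:waste}.

(ii) Let $P(F,s)\le\kappa$. By (i), Lemma~\ref{lem:n} and \eqref{eq:mix}, it suffices to approach $R(F,s)$ by linear inputs whose power exceeds $\kappa$ by arbitrarily little. Add a small constant to $s$, approximate in norm and a.e., and use Fatou's lemma. We may then assume that $s$ is continuous and positive, and that $D$ is rational and stable.

Take $\B=[DH]_n$ and $K_Z=[s]_n$. The vector $\hat\xi=[H]_nV^n$ has entries $\xi_t+\sigma^{-1}C(A-bC/\sigma)^{t-1}\hat S_1$. So the power tends to $P(F,s)$, and
\[
[H]_nY^n=[H]_nZ^n+[1+HD]_n\hat\xi .
\]
The decoder can replace $\hat\xi$ in this expression by $\hat\xi$ minus a fixed finite impulse response estimate of $\xi$ from $U^n$, plus independent white noise of variance $\epsilon$. The covariance $\Gamma_n$ of this residual is uniformly bounded. It satisfies $\Gamma_n\succeq\epsilon I$ and $\Gamma_n\approx[\tilde\gamma]_n$, where $\tilde\gamma\ge\gamma+\epsilon$ is bounded. A suitable estimate and a small $\epsilon$ make $\int(\tilde\gamma-\gamma)$ arbitrarily small.

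By data processing, $I(Z^n;Y^n|U^n)\ge\frac12\log(|K_n|/|\Gamma_n|)$, where
\[
K_n=[1+HD]_n\Gamma_n[1+HD]_n^T+[H]_n[s]_n[H]_n^T .
\]
The eigenvalues of $K_n$ are bounded away from zero, because $u=[1+HD]_n^Tu-[D]_n^T[H]_n^Tu$ for every vector $u$. By F3), the lower bound divided by $n$ tends to
\[
\frac12\int\log\frac{|F|^2+s/\tilde\gamma}{|L|^2}.
\]
The integrand is at least a constant minus $\tilde\gamma$. Let $\tilde\gamma\to\gamma$ in mean and a.e. Fatou's lemma gives a lower limit of at least $R(F,s)$.
\end{proof}

Next we find the maximizer. For $\nu>0$ and $F\in L+zH^2$, set
\begin{equation}\label{eq:ext}
\begin{gathered}
T=\max\{\nu,\gamma|F|^2\},\qquad s=T-\gamma|F|^2,\\
w=1-\frac{\nu\gamma}{T}=\max\Big\{\rho^2,\ 1-\frac\nu{|F|^2}\Big\}.
\end{gathered}
\end{equation}
We call $(\nu,F)$ \emph{extremal} if $wF-L\perp zH^2$.

\begin{lemma}\label{lem:ext}
For each $\kappa>0$ there is exactly one extremal pair with $P(F,s)=\kappa$, and $(F,s)$ is the only maximizer in $\mathcal C(\kappa)$. If $\rho=0$, a maximizer still exists.
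\end{lemma}

\begin{proof}
Let $(\nu,F)$ be extremal, and let primes refer to any admissible pair. Expanding the squares gives
\begin{multline*}
P'-\nu\int\frac{T'}{T}=\int\big(w|F'|^2-2\operatorname{Re}F'\bar L+|L|^2\big)\\
+\int s'\Big(1-\frac\nu T\Big).
\end{multline*}
Subtract the same identity for $(F,s)$. Using $s(1-\nu/T)=0$ and extremality,
\begin{multline}\label{eq:gap}
P'-P-2\nu(R'-R)=\int w|F'-F|^2\\
+\int s'\Big(1-\frac\nu T\Big)+\nu\int\Big(\frac{T'}T-1-\log\frac{T'}T\Big).
\end{multline}
All three terms on the right are nonnegative.

\emph{Existence.} Choose $\nu$ so that $1/(2\nu)$ is a supergradient of $\mathcal C$ at $\kappa$. The function $\psi(u)=\min_{\tau\ge u}(\tau-\nu\log\tau)$ is convex, with $\psi'(u)=(1-\nu/u)_+$. Hence
\[
F\mapsto\int\big(\rho^2|F|^2+\psi(\gamma|F|^2)-2\operatorname{Re}F\bar L\big)
\]
is convex, continuous and coercive on $L+zH^2$, and has a minimizer $F$. Its gradient is $2(wF-L)$, so $(\nu,F)$ is extremal.

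Let $(F_k,s_k)$ be a maximizing sequence for $\mathcal C(\kappa)$. The choice of $\nu$ gives $R\le\mathcal C(\kappa)+(P-\kappa)/(2\nu)$. So the left side of \eqref{eq:gap} for $(F_k,s_k)$ is at most $2\nu(\mathcal C(\kappa)-R_k)$, which tends to zero. For every $\epsilon>0$ there is a $c_\epsilon$ with $|\log u|\le\epsilon+c_\epsilon(u-1-\log u)$. The last term of \eqref{eq:gap} therefore forces $R_k\to R$, and then $P_k\to P$. Thus $R=\mathcal C(\kappa)$ and $P\le\kappa$. Since $\mathcal C$ is strictly increasing, $P=\kappa$. This part did not use $\rho\ne0$.

\emph{Uniqueness.} Let $(\nu,F)$ be any extremal pair with $P=\kappa$. By \eqref{eq:gap}, $P'\le\kappa$ implies $R'\le R$. Equality requires $T'=T$, and $F'=F$ on $\{\rho>0\}$. This set has positive measure, so $F'=F$ by F1).

It remains to show that $\nu$ is unique. If $s\ne0$, then $\nu$ is the value of $T$ on $\{s>0\}$. If $s=0$, extremality reads $F-L-\nu/\bar F\perp zH^2$. Two values of $\nu$ would give $F-L\perp zH^2$. Then $F=L$ and $\kappa=0$, which is excluded.
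\end{proof}

The next lemma reduces extremality to finitely many equations.

\begin{lemma}\label{lem:fac}
Let $0<w\le1$ a.e., with $\log w$ integrable, and define $O$ by \eqref{eq:O}. Exactly one square integrable $G$ satisfies
\begin{equation}\label{eq:two}
G-OL\in zH^2,\qquad\bar OG-L\perp zH^2 .
\end{equation}
It is given by \eqref{eq:G} with $\beta_0=\sigma O(0)$ and $\beta=O(A)^{-1}b$.
\end{lemma}

\begin{proof}
The difference of two solutions lies in $zH^2$ and is orthogonal to $zOH^2$. It vanishes by F1).

To check the formula, split $A=A_s\oplus A_u$ into its parts with eigenvalues inside and outside the circle, and split $b,\beta,C$ accordingly. On the circle, $zC_u(I-zA_u)^{-1}$ has no positive powers of $z$, and neither has $\bar O$. For $j\ge1$, the coefficient of $z^j$ in $\bar OG$ is therefore
\[
C_sA_s^{j-1}O(A_s)\beta_s=C_sA_s^{j-1}b_s,
\]
which is that of $L$. This is the second condition.

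Since $w$ is even in $\theta$, we have $O(1/\zeta)=1/O(\zeta)$. So $\beta_u=O(A_u^{-1})b_u$, and
\begin{align*}
OL-G={}&\sigma\big(O(z)-O(0)\big)\\
&+zC_s(I-zA_s)^{-1}\big(O(z)b_s-\beta_s\big)\\
&+zC_u(I-zA_u)^{-1}\big(O(z)I-O(A_u^{-1})\big)b_u .
\end{align*}
The singularities of the last term in the disc are removable. Each of the three terms is bounded and analytic in the disc and vanishes at $0$. This is the first condition.
\end{proof}

We can now prove R1).

\begin{theorem}\label{thm:main}
Consider the channel of Definition~\ref{def:ti} and any $\kappa>0$. The following hold.

(a) Equations \eqref{eq:fix} and \eqref{eq:pow} have exactly one solution with $\nu>0$, $\beta_0>0$ and $\beta\in\mathbb R^{n_s}$.

(b) The capacity $C^d(\kappa)$ is given by \eqref{eq:cap}.

(c) The unique optimal admissible pair is
\[
F=G/O,\qquad s=\big(\nu-\gamma|F|^2\big)_+ ,
\]
and $|F|^2+s=\nu+|G|^2$. For stable $A$, this is the spectral density of the optimal output, which is thus rational of order at most $n_s$ for every $\rho$.
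\end{theorem}

\begin{proof}
Suppose $w>0$ and $|G|^2=w|F|^2>0$. Then $w\ge1-\nu/|F|^2$ is equivalent to $w\ge|G|^2/(\nu+|G|^2)$, with equality in one exactly when there is equality in the other. So the formulas \eqref{eq:w} and \eqref{eq:ext} for $w$ are equivalent.

Let $(\nu,F)$ be extremal. Then $w\bar F\in\bar L+H^2$, so a polynomial multiple of $w\bar F$ lies in $H^2$. It is nonzero, because $w\ge\rho^2$ and $F\ne0$ a.e. By F1), $\log|wF|$ is integrable, and hence so is $\log w$. Define $O$ by \eqref{eq:O} and put $G=OF$. Then $G-OL=O(F-L)$ and $\bar OG=wF$, so \eqref{eq:two} holds. By Lemma~\ref{lem:fac}, $G$ has the form \eqref{eq:G} and solves \eqref{eq:fix}. Observability makes $(\beta_0,\beta)$ a function of $G$.

Conversely, let $(\nu,\beta_0,\beta)$ solve \eqref{eq:fix}. The rational function $G$ is nonzero, so $\log w$ is integrable. The function $F=G/O$ is bounded, since $|F|^2\le\nu+|G|^2$. Lemma~\ref{lem:fac} and F1) give $F-L\in zH^2$ and $wF-L\perp zH^2$. So $(\nu,F)$ is extremal. The two constructions are inverse to each other.

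By \eqref{eq:ext}, $(1-w)|F|^2=\min\{\nu,\gamma|F|^2\}=\nu-s$. Hence $|F|^2+s=\nu+|G|^2$, and $P(F,s)$ is the right side of \eqref{eq:pow}. Lemma~\ref{lem:ext} now gives (a) and (c).

Where $s=0$, we have $T=\gamma(\nu+|G|^2)\ge\nu$. Where $s>0$, we have $T=\nu$ and $\gamma(\nu+|G|^2)=\gamma\nu+\rho^2\gamma|F|^2\le\nu$. Thus $T=\max\{\nu,\gamma(\nu+|G|^2)\}$, and Lemma~\ref{lem:spec} gives (b).
\end{proof}

\begin{remark}
Suppose the receiver has further outputs $Y'_t=gX_t+V'_t$ which are not fed back. Observing them is equivalent to observing $U_t=Y'_t-gY_t=V'_t-gV_t$. Whenever $V$ and this $U$ satisfy Definition~\ref{def:ti}, \eqref{eq:cap} is therefore the capacity of a single-input multiple-output channel with feedback from one output only. Taking $U$ to be a feedback noise, and $V$ the sum of the forward and feedback noises, the theorem evaluates the bound of \cite{LE} under the same assumptions.
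\end{remark}

\subsection{The Three Regimes and the Existence of a Sufficient Statistic}
We turn to R2) and R3). A linear input has \emph{order at most $N$} if every submatrix $(\B_{ij})_{i\ge t,\,j<t}$ has rank at most $N$. This includes every input generated by a linear recursion with $N$ states and arbitrary time-varying coefficients. In particular, \eqref{eq:ckl} has order at most $2n_s$. Define
\[
C^{d,N}(\kappa)=\limsup_{n\to\infty}\frac1n\max I(Z^n;Y^n|U^n),
\]
where the maximum is over feasible linear inputs of order at most $N$. No structure is imposed on $K_Z$.

\begin{theorem}\label{thm:reg}
Under Definition~\ref{def:ti}, the following hold.

(a) $C^d(\kappa)=C^{fb}(\kappa)$ if and only if the optimal $s$ is zero. Equivalently, equations \eqref{eq:fix} and \eqref{eq:pow}, with $\rho$ replaced by $0$, have a solution $(\nu_0,G_0)$ such that
\begin{equation}\label{eq:dead}
\rho^2\le\frac{|G_0|^2}{\nu_0+|G_0|^2}\quad\text{a.e.}
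\end{equation}

(b) Let $\rho$ be bounded away from zero. Let $O_\rho$ and $G_\rho$ be given by Lemma~\ref{lem:fac} with $w=\rho^2$, and put $F_\rho=G_\rho/O_\rho$,
\begin{align*}
\Delta&=\int\big(\gamma|F_\rho|^2-|F_\rho-L|^2\big),\\
\kappa_1&=\operatorname{ess\,sup}\gamma|F_\rho|^2-\Delta .
\end{align*}
The optimal $w$ equals $\rho^2$ a.e. if and only if $\kappa\ge\kappa_1$. In that case
\[
C^d(\kappa)=\frac12\int\log\frac{\kappa+\Delta}{\gamma|L|^2}.
\]

(c) Let $\rho^2$ be rational and strictly positive on the circle. Then $C^{d,N}(\kappa)=C^d(\kappa)$ for some finite $N$ if and only if $C^d(\kappa)=C^{fb}(\kappa)$ or $\kappa\ge\kappa_1$. If $\gamma|L|^2$ is not constant, both alternatives fail for all sufficiently small $\kappa$.
\end{theorem}

\begin{proof}
(a) If $s=0$, then $R(F,s)$ does not depend on $\gamma$, so the two capacities agree. Conversely, suppose they agree, and let $(F_0,s_0)$ be a maximizer for $\gamma=1$. Its rate under the true $\gamma$ is at least as large, and it is strictly larger unless $s_0\rho=0$ a.e. Hence $(F_0,s_0)$ is the optimal pair $(F,s)$, and $s\rho=0$ a.e. On $\{s>0\}$ we have $\rho^2=w>0$ a.e. So $s=0$.

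Finally, $s=0$ means that the second entry attains the maximum in \eqref{eq:w} a.e. In that case the equations are unchanged when $\rho$ is replaced by $0$. This gives the equivalence with \eqref{eq:dead}.

(b) By \eqref{eq:ext}, $w=\rho^2$ a.e. means $\gamma|F|^2\le\nu$ a.e. If this holds, then $F=F_\rho$ and $\kappa=P(F,s)=\nu-\Delta\ge\kappa_1$. Conversely, if $\kappa\ge\kappa_1$, then $\nu=\kappa+\Delta$ and $G_\rho$ solve \eqref{eq:fix} and \eqref{eq:pow}, with $T=\nu$.

(c) If the optimal $F$ is rational, so is $w=|G|^2/|F|^2$. It agrees with one of the two rational functions in \eqref{eq:w} on a set of positive measure, and hence everywhere. So one of the two alternatives holds. Conversely, under either alternative $w$ is rational, so $O$ is rational by spectral factorization, and so is $F$. We must therefore show that a finite order suffices exactly when $D=F-L$ is rational.

If $D$ is rational, the construction in Lemma~\ref{lem:spec}(ii) uses scalar multiples of $[DH]_n$. Their order is bounded in $n$.

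Conversely, apply Lemma~\ref{lem:spec}(i) to a feasible linear input, and insert the resulting pair in \eqref{eq:gap}. Since $w\ge\rho^2$, \eqref{eq:waste} gives
\[
\frac1n\sum_{t=1}^n\int\rho^2|D_t-D|^2\le2\nu\Big(C^d(\kappa)-\frac{I(Z^n;Y^n|U^n)}{n}\Big).
\]
Suppose the right side tends to zero along a sequence of inputs of order at most $N$. Fix $J$. Since $\rho$ is bounded away from zero, there are times $t=t(n)$ such that $D_t,\dots,D_{t+J-1}$ all converge to $D$ in $H^2$.

Consider the matrix of coefficients of $\xi_{t-j}$ in $X_{t+i}$, for $0\le i<J$ and $1\le j\le J$. It converges to $(d_{i+j})$, where $D=\sum_jd_jz^j$. Its rank is at most $N+n_s$, because past innovations reach $X_t,X_{t+1},\dots$ only through the submatrix of $\B$ of rank at most $N$ and through $\hat S_t$. The limit obeys the same rank bound for every $J$. By F4), $D$ is rational.

For the last claim, note that
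\[
\kappa_1=\int\big(\operatorname{ess\,sup}\gamma|F_\rho|^2-\gamma|F_\rho|^2\big)+\int|F_\rho-L|^2 .
\]
This is positive unless $\gamma|L|^2$ is constant. Next suppose $s=0$, and let $\ell=\min|L|^2$. Taking $(F',s')=(L,0)$ in \eqref{eq:gap} gives $\kappa\le2\nu R$. Also,
\[
2R=\int\log|1+HD|^2\le\int|HD|^2\le\kappa/\ell .
\]
Hence $\gamma|F|^2\ge\nu\ge\ell$, and
\[
\kappa=\int|F-L|^2\ge\int\big(\sqrt{\ell/\gamma}-|L|\big)_+^2 .
\]
The last integral does not depend on $\kappa$. It is positive, because $\gamma<1$ near a minimum of $|L|$.
\end{proof}

\begin{remark}\label{rem:ma}
Let $V_t=\xi_t-a\xi_{t-1}$ with $0<a<1$, so that $A=0$, $C=-a$ and $b=\sigma=1$. Let the decoder observe the state $\xi_{t-1}$ in independent white noise of variance $r$. Then $\rho^2=1/(1+r)$. Let $x\in(0,1)$ solve
\[
\kappa x^2=(1-x^2)(1-ax)^2 .
\]
Substitution shows that the equations with $\rho=0$ are solved by
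\begin{gather*}
\nu_0=\frac{(1-ax)(1-ax^3)}{x^2},\qquad G_0=\sqrt{a/x}\,(x-z),\\
O=\sqrt{ax}\,\frac{1-xz}{1-ax^2z}.
\end{gather*}
This recovers the value $C^{fb}(\kappa)=-\log x$ of \cite{Kim06}. The minimum of $|O|^2$ is at $z=1$. By \eqref{eq:dead}, the sensor adds nothing whenever
\[
\rho^2\le\frac{ax(1-x)^2}{(1-ax^2)^2}.
\]
For example, this holds for $a=0.9$, $r=5$ and $\kappa=0.9075$, where $x=1/2$. Without feedback, the same sensor is worth a factor $6/5$ in power. With feedback, it strictly increases the capacity at small $\kappa$, by (c). By (b),
\[
C^d(\kappa)=\frac12\log\Big(1+\frac\kappa\gamma+\frac{a^2}{\rho^2}\Big)
\]
for $\kappa\ge2a\gamma/\rho^2+a^2\gamma^2/\rho^4$. So its value tends to $-\frac12\log\gamma>0$ as $\kappa\to\infty$.
\end{remark}

\subsection{The Initial State of Time-Varying PO-SS Noise Known at One End}
We now prove R4). Write $V^n=V^{0,n}+v(S_1)$, where $V^{0,n}$ is the noise generated from the zero initial state and $v$ is linear. Let $C_n^{ed}(\kappa)$ be the Cover and Pombra $n$-FTFI capacity for the noise $V^{0,n}$. It corresponds to $S_1$ being known at both ends. In this subsection $C_n^d(\kappa)$ refers to $U=S_1$. Let $\tilde V^n$ be $V^n$ plus independent white Gaussian noise of variance $\kappa$, and put
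\[
J_n=I(S_1;V^n)-I(S_1;\tilde V^n).
\]

\begin{theorem}\label{thm:init}
For every noise of Definition~\ref{def:poss} and every $n\ge2$, the following hold.

(a) If only the decoder knows $S_1$, then
\[
\big|C_n^d(\kappa)-C_n^{fb}(\kappa)-J_n\big|\le n_s\log(2n)+1 .
\]

(b) Let $k=n_s+1$. If only the encoder knows $S_1$, there is a code with
\[
\log\mathsf M\ge C_n^{ed}(\kappa)-k\log(kn),\qquad\epsilon\le ke^{-n^2/64}.
\]
Every code, even with $S_1$ known at both ends, satisfies $(1-\epsilon)\log\mathsf M\le C_n^{ed}(\kappa)+\log2$.
\end{theorem}

\begin{proof}
(a) Restricting $S_1$ to its support, we may assume that its covariance is nonsingular. Every linear input satisfies
\begin{equation}\label{eq:chain}
I(Z^n;Y^n|S_1)=I(Z^n;Y^n)+I(S_1;V^n)-I(S_1;Y^n).
\end{equation}
A feasible input has $\cov(X^n)\preceq n\kappa I$. So for every matrix $\Gamma$,
\begin{align*}
\cov(S_1-\Gamma Y^n)&\preceq2\cov(S_1-\Gamma V^n)+2n\kappa\Gamma\Gamma^T\\
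&\preceq2n\cov(S_1-\Gamma\tilde V^n).
\end{align*}
Choose $\Gamma$ to be the optimal estimator from $\tilde V^n$ and take determinants. This gives $I(S_1;Y^n)\ge I(S_1;\tilde V^n)-\frac{n_s}2\log(2n)$, and \eqref{eq:chain} yields the upper bound on $C_n^d$.

For the lower bound, apply \eqref{eq:mix} with $\delta=1/n$ to an optimal input for $C_n^{fb}$, and call the result $X'$. Add independent white noise of variance $\kappa/n$. The new input is feasible and has $I(Z^n;Y^n)\ge C_n^{fb}(\kappa)-1$. For every $\Gamma$,
\begin{align*}
\cov(S_1-\Gamma\tilde V^n)&\preceq2\cov\big(S_1-\Gamma(V^n+X')\big)\\
&\qquad+2n\kappa\Gamma\Gamma^T\\
&\preceq2n^2\cov(S_1-\Gamma Y^n).
\end{align*}
Hence $I(S_1;Y^n)\le I(S_1;\tilde V^n)+n_s\log(2n)$, and \eqref{eq:chain} completes (a).

(b) The converse is that of Lemma~\ref{lem:n} for the noise $V^{0,n}$, which is independent of $(m,S_1)$. We construct the code in two steps.

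\emph{Step 1: a message of dimension $k$.} Work with the noise $V^{0,n}$ and its Kalman filter,
\[
Y_t=X_t+C_t\hat S_t+\hat I_t,\qquad\hat S_{t+1}=A_t\hat S_t+M_t\hat I_t .
\]
The innovation $\hat I_t$ is independent of $(X_t,\hat S_t,Y^{t-1})$. For a linear input, $\Pi_t=\cov((X_t,\hat S_t)|Y^{t-1})$ therefore determines $\cov(Y_t|Y^{t-1})$ and $\cov(\hat S_{t+1}|Y^t)$. Take an optimal input. As in \eqref{eq:ckl}, write
\[
X_t-\E\{X_t|Y^{t-1}\}=\Lambda_tE_t+Z'_t,
\]
where $E_t=\hat S_t-\E\{\hat S_t|Y^{t-1}\}$ and $Z'_t$ is uncorrelated with $E_t$.

We reproduce every $\Pi_t$ from one vector $\Theta\sim N(0,I_k)$. Suppose this is done up to time $t-1$, so that the new $E_t$ has the same covariance as the old one. The vector $\tilde\Theta=\Theta-\E\{\Theta|Y^{t-1}\}$ has nonsingular covariance, because the noise covariance is nonsingular. The new $E_t$ is a linear function of $\tilde\Theta$, because $(\Theta,Y^{t-1})$ determines the past noise linearly. Since $k>n_s$, some nonzero linear functional of $\tilde\Theta$ is uncorrelated with $E_t$. Scale it to the variance of $Z'_t$, add $\Lambda_tE_t$, and transmit the sum. This reproduces $\Pi_t$ and uses no more power. The entropy $h(Y^n)$ is unchanged, so $I(\Theta;Y^n)=C_n^{ed}(\kappa)$.

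\emph{Step 2: precoding.} Call the output of Step 1 $Y^0$. It is an invertible linear function of $\Phi\Theta+V^{0,n}$ for some matrix $\Phi$. Rotate $\Theta$ so that $\Phi^TK_{V^0}^{-1}\Phi=\operatorname{diag}(j_1,\dots,j_k)$. Then
\[
C_n^{ed}(\kappa)=\frac12\sum_{i=1}^k\log(1+j_i).
\]
If $j_i>0$, there is a linear functional $\ell_i$ such that $\ell_i(Y^0)\sim N(\Theta_i,1/j_i)$ for every fixed $\Theta$. For fixed $\Theta$, the expected energy is $\Theta^TQ\Theta+e_0$, where $Q\succeq0$ and $\tr Q+e_0\le n\kappa$. So every $\Theta$ of norm at most one meets the power constraint.

Let $\mathsf M_i=\lceil\sqrt{1+j_i}/(kn)\rceil$, and let the message be $(m_1,\dots,m_k)$ with $0\le m_i<\mathsf M_i$. This gives the stated $\log\mathsf M$. The encoder sets $\Theta_i=0$ if $\mathsf M_i=1$, and otherwise
\[
\Theta_i=\Big(\frac{m_i}{k\mathsf M_i}-\ell_i(v(S_1))\Big)\bmod\frac1k .
\]
It runs the scheme of Step 1 on $Y^0=Y^n-v(S_1)$. Modulo $1/k$, the decoder's statistic $\ell_i(Y^n)$ equals $m_i/(k\mathsf M_i)$ plus $N(0,1/j_i)$ noise. If $\mathsf M_i\ge2$, then $j_i\ge1$ and $\mathsf M_i\le2\sqrt{1+j_i}/(kn)$. Half the spacing is then at least $n/\sqrt{32}$ standard deviations. Each coordinate is thus decoded wrongly with probability at most $e^{-n^2/64}$.
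\end{proof}

\begin{remark}
The quantity $J_n$ involves no optimization. Each of its two terms is $\frac12\sum_t\log$ of a ratio of innovations variances. These come from the DRE of the noise Kalman filter, started at $\cov(S_1)$ and at $0$. For the second term, $\kappa$ is added to $N_tK_{W_t}N_t^T$.
\end{remark}

\begin{remark}
The four patterns of knowledge of $S_1$ can give three distinct rates. Let $V_t=W_t-aW_{t-1}$, with $a>1$, standard Gaussian $W_t$ and $S_1=W_0$. The spectral density is $a^2|1-z/a|^2$. By Remark~\ref{rem:ma} and scaling, $C_n^{fb}/n\to\log y$, where $y>1$ and $\kappa=(y^2-1)(a-1/y)^2$. Moreover,
\begin{align*}
I(S_1;V^n)&=\tfrac12\log\Big(1+\sum_{t=1}^na^{2t}\Big),\\
I(S_1;\tilde V^n)&\le\tfrac12\log(1+a^2/\kappa).
\end{align*}
Hence $C_n^d/n\to\log(ay)$.

For the noise $V^{0,n}$, use the Butman-type input \cite{But} $X_t=q^t(\Theta-\E\{\Theta|Y^{t-1}\})$, with scalar $\Theta$ and $q>a$. Its whitened gains are $\sum_{i\le t}a^{t-i}q^i\sim q^t/(1-a/q)$. So its rate is $\log q$ and its limiting power is $(q^2-1)(1-a/q)^2$. At $q=ay$ this power equals
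\[
\kappa\,\frac{(ay+1)(y-1)}{(ay-1)(y+1)}<\kappa .
\]
Therefore $\liminf_n C_n^{ed}/n>\log(ay)$. For this noise, at every power, the initial state is worth strictly more to the encoder alone than to the decoder alone.
\end{remark}

\section{Conclusion}
For the time-invariant channels of Definition~\ref{def:ti}, the feedback capacity with side information at the decoder only is determined at every power by $n_s+2$ equations with a unique solution. For stable noise the optimal output spectrum stays rational, but the optimal feedback filter need not be. When the squared coherence is rational and positive, a linear sufficient statistic of finite dimension exists only if the side information is useless or the power reaches an explicit threshold. For time-varying PO-SS noise, the value of the initial state at either end is determined within a logarithmic term. Vector inputs, and causal observation of the whole state process by the encoder alone, are not treated here.

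\end{document}
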